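# A square-root law for output consensus of stochastic passive agents with unknown control directions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study output consensus of heterogeneous Itô agents over a fixed strongly connected digraph. Each agent is passive up to an unknown nonzero input gain and has a radially unbounded storage function. With known control directions, the probability that a storage ever reaches a level $R$ can be made $O(1/R)$. We prove that every deterministic protocol solving the noise-free problem for this class has worst-case probability at least $\sqrt{V_0/R}$, where $V_0\le R$ is the initial storage. Every such protocol also leaves some planar nonlinear agent unbounded in mean square. For gains $\pm1$ and $R=\lambda V_0$ with $\lambda\ge2$, the best worst-case probability, in the upper limit $V_0\to\infty$, is exactly $\sqrt{2/\lambda}$. It is attained by the Nussbaum-type law of Tang (2015), which we show to achieve consensus almost surely. A randomized distributed law restores the order $1/R$.

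## 1 Introduction

Passivity is a standard tool for coordinating nonlinear agents whose models are largely unknown [1]. Its use normally requires the sign of each agent's input gain. When this control direction is unavailable, the usual remedy is the oscillating gain of Nussbaum [2].

Consensus with unknown control directions was obtained for identical directions in [3] and for single integrators with nonidentical directions in [4]. Tang [5] then treated heterogeneous nonlinear agents about which only an inequality $\dot V_i\le b_iu_iy_i$ is known, with $b_i\neq0$ unknown. The control law of [5] is

$$u_i=-k_i^2\sin(k_i)\,\xi_i,\qquad \dot k_i=y_i\xi_i,\qquad \xi_i=\sum_{j=1}^Na_{ij}(y_i-y_j).\tag{1}$$

Later work covers switching unbalanced graphs [6] and optimal consensus [7] for integrator chains. Nussbaum gains have also been applied to single stochastic plants [8].

These results establish boundedness and convergence, but do not say how large a transient is unavoidable. An exact minimax peak was recently found for a scalar discrete-time plant with adversarial disturbances [9]. We know of no corresponding result for passive agents or for Itô noise. Disturbances were left for future work in [5].

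We consider noise under which the passivity inequality still holds in the stochastic sense of [10], and ask how far the transient of (1) can be improved. The contributions are as follows.

- The unmodified law (1) achieves almost sure consensus, and the peak storage of each agent has a tail $O(R^{-1/2})$ (Theorem 1).
- No deterministic protocol that works for all noise-free agents of the class has a better worst-case exponent, even with centralized information and unlimited memory. For large initial storage, the constant achieved by (1) is optimal as well. Mean-square boundedness cannot be guaranteed (Theorem 2).
- A distributed law that tosses coins achieves almost sure consensus with a tail $O(R^{-1})$ and bounded expected storage (Theorem 3).

The agents in the lower bound are nonlinear and are constructed from the given protocol. We make no such claim for smaller classes, such as linear agents.

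Sections 2 and 3 give preliminaries and formulate the problem. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb P$ and $\mathbb E$ denote probability and expectation, and a.s. means almost surely.

## 2 Preliminaries

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$ and $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ receives $y_j$. If $\mathcal G$ is strongly connected, its Laplacian has a left null vector with positive entries $p_i$. Consequently,

$$\sum_ip_iy_i\xi_i=\frac12\sum_{i,j}p_ia_{ij}(y_i-y_j)^2.\tag{2}$$

We use Ville's inequality [11]: a nonnegative continuous local supermartingale $Z$ satisfies $\mathbb P(\sup Z\ge R)\le Z(0)/R$. It also holds conditionally from a stopping time and, by localization, on an interval $[0,\zeta)$ ending at an explosion time.

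The first lemma is the supermartingale form of a classical drawdown formula [12, 13].

**Lemma 1.** *Let $Z$ be a continuous local supermartingale on $[0,\zeta)$ with $Z(0)\le\rho_0$, where $\rho_0>0$. Let $D$ be positive, continuous and nondecreasing on $[\rho_0,\infty)$. Suppose that, for all $\rho\ge\rho_0$, we have $Z(t)\ge-D(\rho)$ whenever $\max_{[0,t]}Z\le\rho$. Then, for $\rho_1\ge\rho_0$,*

$$\mathbb P(\sup Z>\rho_1)\le\exp\Big(-\int_{\rho_0}^{\rho_1}\frac{d\rho}{\rho+D(\rho)}\Big).$$

**Proof**: Let $P_\rho$ be the probability that $Z$ reaches $\rho$, and take $\rho_0\le\rho<\rho'$. Between the hitting times of $\rho$ and $\rho'$, the process $Z+D(\rho')$ is nonnegative. Ville's inequality gives

$$P_{\rho'}\le P_\rho\,\frac{\rho+D(\rho')}{\rho'+D(\rho')}\le P_\rho\exp\Big(-\frac{\rho'-\rho}{\rho'+D(\rho')}\Big).$$

Multiply these bounds along a partition of $[\rho_0,\rho_1]$ and let its mesh tend to zero. ∎

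The second is a stochastic Barbalat lemma; see [14] for general versions.

**Lemma 2.** *Let $X$ be an Itô process on $[0,\infty)$ whose drift and diffusion are bounded by a nondecreasing function of $\|X\|$. Let $\phi\ge0$ be continuous. If $\sup\|X\|<\infty$ and $\int_0^\infty\phi(X)\,dt<\infty$ a.s., then $\phi(X(t))\to0$ a.s.*

**Proof**: Fix $\epsilon,K>0$ and let $\mathcal K=\{\|X\|\le K,\ \phi(X)\ge2\epsilon\}$. Let $\tau_1$ be the first time that $X\in\mathcal K$, and $\tau_{n+1}$ the first such time from $\tau_n+1$ on.

On a bounded neighborhood of $\mathcal K$, we have $\phi\ge\epsilon$ and the coefficients are bounded. By Doob's inequality there is a constant $h\in(0,1)$ such that, given the past at $\tau_n<\infty$, the process stays in this neighborhood during $[\tau_n,\tau_n+h]$ with probability at least $1/2$.

By the conditional Borel–Cantelli lemma, the integral diverges a.s. on the event that all $\tau_n$ are finite. This event is therefore null. Take a union over rational $\epsilon$ and $K$. ∎

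## 3 Problem Formulation

Consider the agents

$$dx_i=f_i(x_i,u_i)\,dt+g_i(x_i,u_i)\,dw,\qquad y_i=h_i(x_i),\qquad i=1,\dots,N.\tag{3}$$

Here $x_i\in\mathbb R^{n_i}$, $u_i,y_i\in\mathbb R$, and $w$ is a finite-dimensional standard Brownian motion. The maps $f_i,g_i,h_i$ are locally Lipschitz, and the initial states are deterministic.

**Assumption 1.** For each $i$ there are an unknown constant $b_i\ne0$ and a radially unbounded $C^2$ function $V_i\ge0$ such that

$$\mathcal LV_i:=\nabla V_i^{\mathrm T}f_i+\tfrac12\operatorname{tr}\big(g_i^{\mathrm T}\nabla^2V_i\,g_i\big)\le b_iu_iy_i .$$

We write $V_i(t)$ for $V_i(x_i(t))$ and call $V_i^*=\sup_tV_i(t)$ the *peak storage*. The objective is to achieve $y_i-y_j\to0$ for all $i,j$ with bounded trajectories, while making $\mathbb P(V_i^*\ge R)$ small.

A *deterministic protocol* assigns to each continuous signal $y:[0,\infty)\to\mathbb R^N$ a measurable, locally bounded input $u:[0,T)\to\mathbb R^N$. The time $T\in(0,\infty]$ may depend on $y$. The assignment is causal: if two signals agree on $[0,t]$ and $t<T$ for one of them, then the same holds for the other, and their inputs agree almost everywhere on $[0,t]$.

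The protocol is *universal* if, for every noise-free network satisfying Assumption 1, the closed loop has a solution on $[0,\infty)$ with $y_i-y_j\to0$ for all $i,j$. Protocols may be centralized, discontinuous, time-varying or infinite-dimensional. The law (1), with fixed $k_i(0)$, is a deterministic protocol.

**Remark 1.** For $g_i=0$, Assumption 1 is the inequality of [5]. We state radial unboundedness explicitly because it is what turns a bound on $V_i$ into a bound on $x_i$. For $V_i=\|x_i\|^2$, the assumption forces the noise to vanish at the origin.

**Remark 2.** Suppose the directions are known and $\mathcal G$ is strongly connected. By (2), the law $u_i=-\operatorname{sign}(b_i)\xi_i$ makes $\sum_ip_iV_i/|b_i|$ a nonnegative local supermartingale. Hence $\mathbb P(V_i^*\ge R)=O(1/R)$ and $\sup_t\mathbb EV_i(t)<\infty$. This is the benchmark for what follows.

## 4 Main Results

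We first analyze (1), then prove the matching lower bound, and finally introduce randomization.

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal G$ be strongly connected. Under (1), almost surely, the closed-loop solution exists on $[0,\infty)$, is bounded, and achieves output consensus. For every $i$ and $R>0$,*

$$\mathbb P(V_i^*\ge R)\le\frac{\sqrt{2V_i(0)}+(|k_i(0)|+9)\sqrt{2|b_i|}}{\sqrt R}.\tag{4}$$

**Proof**: The proof has two steps.

*Step 1: boundedness.* The solution exists up to an explosion time $\zeta$. Fix $i$ and omit it from the notation. Put

$$F(k)=(2-k^2)\cos k+2k\sin k,\qquad H(k)=\operatorname{sign}(b)F(k)+2,\qquad Z=\frac V{|b|}+H(k).$$

Since $F'(k)=k^2\sin k$, Itô's formula shows that $Z$ is a local supermartingale on $[0,\zeta)$. It has no fixed lower bound, so we bound it below in terms of its running maximum.

Let $r_0=\sqrt{V(0)/|b|}+|k(0)|+2$. From $|F(k)|\le k^2+2$ we get $Z(0)\le r_0^2$. The function $H$ is even and is monotone between consecutive multiples of $\pi$. For integers $n$ of one parity $H(n\pi)=n^2\pi^2$, and for the other parity $H(n\pi)=4-n^2\pi^2$.

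Given $r\ge r_0$, choose $n$ of the first parity with $r<n\pi\le r+2\pi$. As long as $Z\le r^2$, we have $H(k)\le r^2$, so $k$ cannot reach $\pm n\pi$. On $[-n\pi,n\pi]$ we have $H\ge-(n-1)^2\pi^2\ge-(r+\pi)^2$. Thus, as long as $Z\le r^2$,

$$|k|\le r+2\pi,\qquad Z\ge-(r+\pi)^2,\qquad V/|b|\le r^2+(r+\pi)^2.\tag{5}$$

Apply Lemma 1 with $D(\rho)=(\sqrt\rho+\pi)^2$. This gives

$$\mathbb P(\sup Z>r^2)\le\exp\Big(-\int_{r_0}^r\frac{2v\,dv}{v^2+(v+\pi)^2}\Big)\le\frac{r_0+2\pi}{r+2\pi},\tag{6}$$

because the integrand is at least $1/(v+2\pi)$ for $v\ge\pi/2$.

Letting $r\to\infty$ and using (5), all $x_i$ and $k_i$ are a.s. bounded on $[0,\zeta)$. Hence $\zeta=\infty$.

Now define $r$ by $r+2\pi=\sqrt{R/(2|b|)}$. If $r<r_0$, the right side of (4) exceeds one. Otherwise $V^*\ge R$ implies $\sup Z>r^2$ by (5), and (6) gives (4), since $2+2\pi<9$.

*Step 2: consensus.* The derivative of $\sum_ip_ik_i$ is the nonnegative quantity (2). Since the $k_i$ are bounded, this quantity is a.s. integrable. By Lemma 2 it tends to zero a.s., and strong connectivity gives consensus. ∎

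For the lower bound we use a small family of *test networks*. Agents $j\ge2$ are $\dot x_j=x_ju_j/2$, $y_j=x_j^2$, with storage $x_j^2$ and $x_j(0)=0$. Their outputs remain zero. Agent 1 has state $(x,\theta)\in\mathbb R^2$ and dynamics

$$dx=\Big(\frac{s\,\eta(x^2)\,u_1}{2x}-\frac{\sigma(x^2,\theta)^2}{8x^3}\Big)dt+\frac{\sigma(x^2,\theta)}{2x}\,dw,\qquad\dot\theta=-\theta,\qquad y_1=\eta(x^2).\tag{7}$$

The data are as follows.

- The direction is $s=\pm1$, the Brownian motion $w$ is scalar, and $x(0)^2>\delta>0$.
- The function $\eta$ is smooth, with $\eta(z)=0$ for $z\le\delta/2$ and $\eta(z)=1$ for $z\ge\delta$.
- The function $\sigma(z,\theta)$ is locally Lipschitz and vanishes for $z\le\delta$.

The coefficients of $dx$ are taken to be zero near $x=0$. By Itô's formula, $z=x^2$ satisfies

$$dz=s\,u_1y_1\,dt+\sigma(z,\theta)\,dw.\tag{8}$$

So Assumption 1 holds with $V_1=x^2+\theta^2$ and $b_1=s$.

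Fix a deterministic protocol. Let $u^*:[0,T)\to\mathbb R$ be the first component of its response to the constant signal $y^*=(1,0,\dots,0)$, and put $q(t)=\int_0^tu^*$.

The *initial phase* of a test network lasts until $z$ first falls to $\delta$, or until $T$ if that is earlier. In this phase $y=y^*$ and $u_1=u^*$, so the solution exists and is unique. All our lower bounds concern this phase, and hold however the solution continues. Define

$$\Psi(V_0,R)=\sup\ \mathbb P(V_1\text{ reaches }R\text{ in the initial phase}),$$

where the supremum is over test networks with $V_1(0)=V_0$.

**Theorem 2.** *Every universal deterministic protocol has the following properties.*

1. *For all $0<V_0\le R$, we have $\Psi(V_0,R)\ge\sqrt{V_0/R}$.*
2. *For every $V_0>0$ there is a test network with $V_1(0)=V_0$ such that $\mathbb E\sqrt{V_1^*}=\infty$ and $\sup_t\mathbb E[V_1(t)^\nu]=\infty$ for all $\nu>1/2$. In particular, its state is unbounded in mean square.*
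3. *For every $\lambda\ge2$, we have $\limsup_{V_0\to\infty}\Psi(V_0,\lambda V_0)\ge\sqrt{2/\lambda}$.*

*For the law (1) on a strongly connected digraph, equality holds in item 3.*

The idea is that $q$ must explore both directions, as in linear search [15]. Each swing withdraws storage under one sign and supplies it under the other. The noise lets the agent stake the supplied storage on a fair bet, in order to survive the next withdrawal. The survival probabilities for the two signs then have a product that does not depend on the protocol. Two lemmas make this precise.

**Lemma 3.** *For a universal protocol, $q$ is unbounded above and below on $[0,T)$.*

**Proof**: Suppose $sq\ge-C$ for some sign $s$. Take $\sigma=0$ and $z(0)=C+2\delta$. Then $z=z(0)+sq\ge2\delta$, so $y=y^*$ on $[0,T)$. If $T=\infty$, consensus fails. If $T<\infty$, a global solution would have $y=y^*$ on $[0,T]$, which contradicts causality and the definition of $T$. ∎

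Suppose that $q$ is unbounded in both directions. For $\ell\ge0$, let $T_\ell$ be the first time at which the range of $q$ has length $\ell$. Set

$$\alpha_s(\ell)=\max_{t\le T_\ell}\big(-sq(t)\big),\qquad\Phi_s(\ell_0,R)=\exp\Big(-\int_{\ell_0}^R\frac{d\alpha_s(\ell)}\ell\Big).$$

The functions $\alpha_\pm$ are nonnegative, nondecreasing and unbounded, and $\alpha_+(\ell)+\alpha_-(\ell)=\ell$. Hence they are 1-Lipschitz, and

$$\Phi_+(\ell_0,R)\,\Phi_-(\ell_0,R)=\ell_0/R.\tag{9}$$

**Lemma 4.** *Suppose $q$ is unbounded above and below. Let $s=\pm1$, $\ell_0>0$, $V_0>\alpha_s(\ell_0)$ and $0<\kappa<1$. There is a test network with $b_1=s$ and $V_1(0)=V_0$ that has the following properties.*

*(a) For each $R\ge\ell_0$ there is a deterministic time $t_R$ such that, with probability at least $\kappa\Phi_s(\ell_0,R)$, the time $t_R$ lies in the initial phase and $V_1(t_R)\ge R$.*

*(b) With probability at least $\kappa\Phi_s(\ell_0,\infty)$, we have $y=y^*$ on all of $[0,T)$.*

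**Proof**: Take $0<\delta\le\min\{1,\sqrt{\ell_0}/2\}$ with $\alpha_s(\ell_0)+3\delta<V_0$. Put

$$Q=sq,\qquad\ell_j=\ell_0+j\delta,\qquad A_j=\alpha_s(\ell_j),\qquad B_j=\alpha_{-s}(\ell_j),\qquad\Delta_j=A_{j+1}-A_j .$$

Then $A_j+B_j=\ell_j$ and $0\le\Delta_j\le\delta$.

*Step 1: the times of the bets.* Let $t_j$ be the first time that $Q=B_j$. Since $t_j\le T_{\ell_j}$, we have $Q\ge-A_j$ on $[0,t_j]$. The $t_j$ are nondecreasing. Because $B_j\to\infty$, they tend to $T$ and take each value finitely often.

By continuity we can choose disjoint compact intervals $J_0<J_1<\cdots$ of positive length in $(0,T)$, with $J_j$ just to the right of $t_j$, such that

$$Q\ge B_j-\delta\ \text{ on }J_j,\qquad Q\ge-A_j-\delta\ \text{ on }[0,\max J_j].\tag{10}$$

*Step 2: the bets.* For numbers $\delta_j>0$ to be chosen below, put

$$c_j=-B_j+3\delta+\delta\sqrt{\ell_j},\qquad d_j=A_{j+1}+3\delta+\delta_j,\qquad\psi_j(m)=\max\{0,(m-c_j)(d_j-m)\}.$$

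Let $\beta_j$ be smooth and supported in $J_j$, with $\int\beta_j^2\,dt=\delta_j^{-2}$. The equation

$$dm=\sum_j\beta_j(t)\psi_j(m)\,dw,\qquad m(0)=A_0+3\delta,\tag{11}$$

has a unique strong solution on $[0,T)$. Let $E_n$ be the event that $m\ge A_{j+1}+3\delta$ at the end of $J_j$ for every $j<n$.

Write $\ell_j'=\ell_j-\delta\sqrt{\ell_j}\ge\ell_j/2$. Then $d_j-c_j=\ell_j'+\Delta_j+\delta_j$. On $E_j$, the value $\mu$ of $m$ at the start of $J_j$ satisfies $\mu-c_j\ge\ell_j'$. Condition on the past at that time.

If $\mu\ge d_j$, then $m$ is constant on $J_j$ and $E_{j+1}$ occurs. Otherwise $m$ is a martingale in $[c_j,d_j]$ during $J_j$, and

$$\frac d{dt}\mathbb E\psi_j(m)=-\beta_j^2\,\mathbb E[\psi_j(m)^2]\le-\beta_j^2\,\big(\mathbb E\psi_j(m)\big)^2 .$$

So $\mathbb E\psi_j(m)\le\delta_j^2$ at the end of $J_j$. For $m\in[c_j,d_j]$ we have

$$m-c_j\le(d_j-c_j)\mathbf 1\{m\ge d_j-\delta_j\}+\psi_j(m)/\delta_j .$$

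Taking expectations and choosing $\delta_j$ small enough yields

$$\mathbb P(E_{j+1}\mid E_j)\ge\frac{\ell_j'-\delta_j}{\ell_j'+\Delta_j+\delta_j}\ge\exp\Big(-\frac{\Delta_j}{\ell_j'}-2^{-j}\delta\Big).$$

Furthermore,

$$\frac{\Delta_j}{\ell_j'}-\int_{\ell_j}^{\ell_{j+1}}\frac{d\alpha_s}\ell\le\delta\Big(\frac1{\ell_j'}-\frac1{\ell_{j+1}}\Big)\le2\delta^2\big(\ell_j^{-2}+\ell_j^{-3/2}\big).$$

The right side sums over $j$ to $O(\delta)$. Hence, with $C$ depending only on $\ell_0$,

$$\mathbb P(E_n)\ge e^{-C\delta}\,\Phi_s(\ell_0,\ell_n)\quad\text{for all }n.\tag{12}$$

*Step 3: realization as an agent.* Set $x(0)^2=A_0+3\delta$ and $\theta(0)=\theta_0=\sqrt{V_0-x(0)^2}>0$. Define

$$\sigma(z,\theta)=\sum_j\beta_j(t)\,\psi_j\big(z-Q(t)\big),\qquad t=\ln(\theta_0/\theta),$$

with $\sigma=0$ if $\theta\le0$ or $t\notin[0,T)$.

Since $Q$ is Lipschitz on $J_j$, the $j$th term is Lipschitz and has compact support in $\{\theta>0\}$. By (10), we have $z\ge2\delta+\delta\sqrt{\ell_j}$ on this support. The sum is therefore locally finite on $\mathbb R^2$, including near $\theta=0$. Thus $\sigma$ is locally Lipschitz and vanishes for $z\le\delta$.

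During the initial phase, (8) shows that $z-Q$ solves (11), so $z=m+Q$ by pathwise uniqueness. On $E_n$, we have $m\ge A_j+3\delta$ in the gap preceding $J_j$ for $j\le n$, and $m\ge c_j$ on $J_j$ for $j<n$. By (10), $m+Q\ge2\delta$ up to the start of $J_n$. The initial phase therefore includes that time, and there

$$V_1\ge z\ge(A_n+3\delta)+(B_n-\delta)>\ell_n .$$

Given $R\ge\ell_0$, take the least $n$ with $\ell_n\ge R$ and put $t_R=\min J_n$. We have $\Phi_s(\ell_0,\ell_n)\ge e^{-\delta/\ell_0}\Phi_s(\ell_0,R)$. So (12) proves (a), provided $\delta$ was chosen with $e^{-(C+1/\ell_0)\delta}\ge\kappa$. The event $\bigcap_nE_n$ gives (b). ∎

**Proof of Theorem 2**: By Lemma 3, we may apply Lemma 4.

*Step 1: the exponent.* If $\ell_0<V_0$, then $\alpha_s(\ell_0)<V_0$ for both signs. By (9), for each $R\ge\ell_0$ at least one sign satisfies

$$\Phi_s(\ell_0,R)\ge\sqrt{\ell_0/R}.\tag{13}$$

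Apply Lemma 4 and let $\ell_0\uparrow V_0$ and $\kappa\uparrow1$. This proves item 1.

*Step 2: the moments.* Fix $\ell_0<V_0$. For at least one sign $s$, the set $\mathcal S$ of $R\ge\ell_0$ satisfying (13) has $\int_{\mathcal S}dR/R=\infty$. Take the network of Lemma 4 for this sign, with $\kappa=1/2$. Then

$$\mathbb E\sqrt{V_1^*}=\int_0^\infty\frac{\mathbb P(V_1^*\ge R)}{2\sqrt R}\,dR\ge\frac{\sqrt{\ell_0}}4\int_{\mathcal S}\frac{dR}R=\infty .$$

Also $\mathbb E[V_1(t_R)^\nu]\ge\frac12\sqrt{\ell_0}\,R^{\nu-1/2}$ for $R$ in the unbounded set $\mathcal S$. This proves item 2.

*Step 3: the constant.* Suppose item 3 fails. Then for some $\epsilon>0$ and all large $V_0$,

$$\Psi(V_0,\lambda V_0)\le e^{-\epsilon}\sqrt{2/\lambda}<1 .$$

Write $\lambda V_0=e^\tau$, and let $e^{\tau_s}$ be the least $\ell$ with $\alpha_s(\ell)=V_0$. Since $\alpha_s(\ell)\le\ell$, we have $\tau_s\ge\tau-\ln\lambda$. We also have $\tau_s\le\tau$, for otherwise Lemma 4 with $\ell_0=e^\tau$ would give $\Psi=1$. Letting $\ell_0\uparrow e^{\tau_s}$ and $\kappa\uparrow1$ in Lemma 4 gives, for both signs,

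$$\int_{e^{\tau_s}}^{e^\tau}\frac{d\alpha_s}\ell\ge\frac12\ln\frac\lambda2+\epsilon.\tag{14}$$

Because $\alpha_+(\ell)+\alpha_-(\ell)=\ell$, there is a $C^1$ function $I$ such that $\alpha_s(e^v)=e^v\big(\frac12+sI'(v)\big)$ for both signs and all $v$. Integration by parts turns the left side of (14) into

$$\frac{\tau-\tau_s}2+s\big[I'(\tau)-I'(\tau_s)+I(\tau)-I(\tau_s)\big].$$

The identity $e^\tau=\lambda\alpha_s(e^{\tau_s})$ gives

$$\frac{\tau-\tau_s}2=\frac12\ln\frac\lambda2+\frac12\ln\big(1+2sI'(\tau_s)\big)\le\frac12\ln\frac\lambda2+sI'(\tau_s).$$

Hence there is a $\bar\tau$ such that, for all $\tau\ge\bar\tau$ and both signs,

$$sI'(\tau)+s\big[I(\tau)-I(\tau_s)\big]\ge\epsilon,\qquad\tau-\ln\lambda\le\tau_s\le\tau.\tag{15}$$

Let $c=\epsilon/(2+2\ln\lambda)$ and $G_s(\tau)=sI(\tau)-c\tau$. Suppose that for some $\tau\ge\bar\tau$ the minimum of $G_s$ over $[\bar\tau-\ln\lambda,\tau]$ is attained at $\tau$. Then $sI'(\tau)\le c$ and $s[I(\tau)-I(\tau_s)]\le c\ln\lambda$. Their sum is at most $\epsilon/2$, contrary to (15).

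Thus $G_s$ never falls below its minimum over $[\bar\tau-\ln\lambda,\bar\tau]$. Both $G_+$ and $G_-$ are therefore bounded below as $\tau\to\infty$. This contradicts $G_++G_-=-2c\tau$ and proves item 3.

Finally, (1) is universal by Theorem 1. Taking $|b_1|=1$ and $R=\lambda V_0$ in (4) gives the reverse inequality for this law. ∎

**Remark 3.** In a test network with known direction, Remark 2 bounds the probability of reaching $\lambda V_0$ by $1/\lambda$. Theorems 1 and 2 replace this by $\sqrt{2/\lambda}$. For a 200-fold increase of a large initial storage, the worst-case probability rises from at most 0.5% to 10%. The moment threshold is also exact: under (1), $\mathbb E[(V_i^*)^\nu]$ is finite for every $0<\nu<1/2$, and no universal deterministic protocol guarantees this for $\nu=1/2$.

The construction above uses advance knowledge of $q$. Randomization removes that knowledge. Let $\chi_{i,n}$, for $1\le i\le N$ and $n\ge0$, be independent fair signs that are independent of $w$. For $\gamma>0$, consider

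$$u_i=\chi_{i,\lfloor k_i/\gamma\rfloor}\,y_i\xi_i^2,\qquad\dot k_i=y_i^2\xi_i^2,\qquad k_i(0)=0.\tag{16}$$

This law uses the same measurements as (1) and vanishes at consensus. The terms $y_i\xi_i^2$ and $\int y_i^2\xi_i^2$ appear in the design of [6] for integrators, and the random sign is in the spirit of stabilization by noise [16].

**Theorem 3.** *Let Assumption 1 hold and let $\mathcal G$ be strongly connected. Under (16), almost surely, the solution exists on $[0,\infty)$, is bounded, uses finitely many coins, and achieves output consensus. For every $i$ and $R>0$,*

$$\mathbb P(V_i^*\ge R)\le\frac{V_i(0)+|b_i|\gamma}R,\qquad\sup_t\mathbb EV_i(t)\le V_i(0)+|b_i|\gamma.\tag{17}$$

**Proof**: *Step 1: the bounds.* Each $k_i$ is nondecreasing, so only finitely many switches occur while $k$ is bounded. The solution therefore exists and is unique up to the explosion time $\zeta$ of $(x,k)$.

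Put $S_i(k)=\int_0^k\chi_{i,\lfloor v/\gamma\rfloor}\,dv$. Conditionally on all coins, $V_i-b_iS_i(k_i)$ is a local supermartingale. Let $\tau$ be the minimum of a fixed time, the exit time of $(x,k)$ from a large ball, and the first time that $V_i\ge R$. Then

$$\mathbb EV_i(\tau)\le V_i(0)+b_i\,\mathbb ES_i(k_i(\tau)).$$

The variable $S_i(k_i(\tau))$ differs by at most $\gamma$ from

$$\gamma\sum_{n\ge0}\chi_{i,n}\mathbf 1\{k_i(\tau)\ge n\gamma\},$$

and this sum has boundedly many nonzero terms. The event $\{k_i(\tau)\ge n\gamma\}$ is determined by the trajectory up to the first time that $k_i=n\gamma$. That part of the trajectory does not use $\chi_{i,n}$, so each term has mean zero. Thus $\mathbb EV_i(\tau)\le V_i(0)+|b_i|\gamma$.

Apply Markov's inequality and let the fixed time and the ball grow. Using levels increasing to $R$, we get the first bound in (17) on $[0,\zeta)$. Hence $x$ and $\dot k$ are a.s. bounded there, and $\zeta=\infty$. Omitting the level $R$ from $\tau$ and using Fatou's lemma gives the second bound.

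*Step 2: consensus.* Condition on the coins. Almost surely, for every $L$ there are $L$ consecutive indices $n,\dots,n+L-1$ at which the coin of agent $i$ has sign opposite to $b_i$. While $k_i$ runs from $n\gamma$ to $(n+L)\gamma$, the process $V_i+|b_i|(k_i-n\gamma)$ is a nonnegative local supermartingale. By Ville's inequality,

$$\mathbb P\big(V_i^*\le K,\ k_i\to\infty\mid\text{coins}\big)\le\frac K{|b_i|L\gamma}.$$

Let $L\to\infty$ and then $K\to\infty$. It follows that $k_i$ is a.s. bounded, so finitely many coins are used and $\int_0^\infty y_i^2\xi_i^2\,dt<\infty$. Lemma 2 gives $y_i\xi_i\to0$ for all $i$, and (2) gives consensus. ∎

The difference between the two tails changes how the transient scales with the network. Call a deterministic protocol *local* if $T=\infty$ for all signals and each $u_i$ depends only on the histories of $y_i$ and of the $y_j$ with $a_{ij}>0$.

**Corollary 1.** *Suppose $\mathcal G$ has $M$ nodes with no edges between them. For every local universal deterministic protocol there is a network satisfying Assumption 1, with $|b_i|=1$ and $V_i(0)\le1$, such that every solution on $[0,\infty)$ satisfies*

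$$\mathbb P\big(\max_iV_i^*\ge M^2\big)>1/2 .$$

**Proof**: Apply Step 1 of the proof of Theorem 2 at each of these $M$ nodes, with $V_0=1$ and $R=M^2$. This gives agents (7) that reach $R$ with probability at least $0.9/M$. Drive them by independent Brownian motions and place zero-output agents at all other nodes.

Each of the $M$ controllers sees the same signals as in its own test network. The corresponding events from Lemma 4 are independent, so at least one occurs with probability at least $1-e^{-0.9}>1/2$. ∎

**Remark 4.** Suppose $|b_i|=1$ and $V_i(0)\le1$. By (4) and a union bound, the law (1) with $k_i(0)=0$ keeps $\max_iV_i^*$ below $800N^2$ with probability at least $1/2$. On strongly connected graphs of bounded degree, $M$ can be taken proportional to $N$. The optimal worst-case median peak for local universal deterministic protocols is therefore of order $N^2$. By (17), the law (16) with $\gamma=1$ has median peak at most $4N$.

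## 5 Examples

We give three analytical examples.

First, consider the noisy oscillators

$$dx_{i1}=x_{i2}\,dt,\qquad dx_{i2}=(-x_{i1}-c_ix_{i2}+b_iu_i)\,dt+\sigma_ix_{i2}\,dw_i,\qquad y_i=x_{i2},$$

with $\sigma_i^2\le2c_i$. For $V_i=\frac12\|x_i\|^2$ we have $\mathcal LV_i=(\sigma_i^2/2-c_i)y_i^2+b_iu_iy_i$. Theorems 1 and 3 therefore apply for arbitrary signs of the $b_i$. The case $c_i=\sigma_i=0$ is the first example of [5].

Second, the tail bound in (17) cannot be improved beyond the term $|b_i|\gamma$. Take $dx=-\frac12x\,dt+x\,dw$, $y=0$ and $V=x^2$. Then $V$ is a positive continuous martingale tending to zero. Under every protocol, $\mathbb P(V^*\ge R)=V(0)/R$ for $R\ge V(0)$.

Third, Theorem 1 does not extend to all Nussbaum functions. Replace $k^2\sin k$ in (1) by $F'(k)$, where now

$$F(k)=k^4\sin^2k-k^2,$$

and take $k_i(0)=0$. As $k\to\pm\infty$, the ratio $F(k)/k$ is unbounded above and below. So $F'$ is a Nussbaum function, and the noise-free argument of [5] applies to it.

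For the signal $y^*$ we have $q(t)=-F(k)$ with $k=t\sum_ja_{1j}$. At time $T_\ell$, for large $\ell$, it follows that $\alpha_-(\ell)\le k^2$ and $\ell\ge(k-\pi)^4-k^2$. Hence $\alpha_-(\ell)=O(\sqrt\ell)$, and integration by parts shows that $\Phi_-(\ell_0,\infty)\to1$ as $\ell_0\to\infty$. By Lemma 4(b), there are test networks in which $y_1-y_2=1$ for all time, with probability arbitrarily close to one.

## 6 Conclusions

For stochastically passive agents with radially unbounded storage on a strongly connected digraph, unknown control directions change the best deterministic worst-case tail of the peak storage from order $R^{-1}$ to order $R^{-1/2}$. The law of [5] attains this order and, for large initial storage, the optimal constant. No deterministic redesign that covers the whole noise-free class can guarantee bounded expected storage, whereas a law that tosses almost surely finitely many coins does. The optimal constant at a fixed initial storage and the corresponding limits for linear agents are not determined here.
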